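# Cascading discovery of sub-subgroups in sparse hierarchical Gaussian regression with prior information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical heterogeneity analysis, known rough subgroups are split into latent sub-subgroups by sparse gene effects, with help from a gene list taken from the literature. We ask which rough subgroups can be split efficiently when the genes found in one are passed to the others. We consider a fixed number of rough subgroups and $p$ independent Gaussian gene features. Each rough subgroup is an equal mixture of two regressions that differ in about $s$ genes of comparable effect, and its size lies between $s\log^3p$ and $s^2/\log p$. The answer is a cascade. The list and the gene sets already found determine an explicit index for each remaining rough subgroup, which joins the cascade when its index exceeds one. A polynomial-time procedure exactly recovers the distinguishing genes of every rough subgroup that the cascade reaches. Low-degree polynomials of the whole data cannot reliably detect heterogeneity in the others, once their genes are randomly relabeled and signed with all overlaps preserved. The two results match up to a factor arbitrarily close to one in the sample sizes if the overlaps avoid a polylogarithmic window, and up to a factor $O(\log^3p)$ otherwise. In one example, rough subgroups that share no gene with the list are split with order $s^{3/2}$ subjects each, although each faces a nearly quadratic low-degree barrier on its own.

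**KEYWORDS:** computational threshold, feature selection, hierarchy, mixture of regressions, prior information

## 1 | INTRODUCTION

Patients with the same cancer can differ in how their genes relate to an outcome, and such differences are often nested. Clinical or imaging features define rough subgroups, which omics features split further. Han et al [1] developed a sparse analysis of this hierarchy. Following the prior Lasso [2], they incorporated a list of genes often mentioned with the disease in PubMed. They established the existence of a consistent local minimizer when the subgroup sizes far exceed the number of features.

The objective functions in [1] are sums over the rough subgroups. For given tuning parameters, each rough subgroup is therefore analyzed on its own, with the same list. However, the genes discovered in one rough subgroup form a new list for the others. This raises a question that, to our knowledge, has not been studied: *starting from a given list, how far can discovery spread through the hierarchy?*

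The question matters most where computation is the obstacle. An equal mixture of two regressions with opposite $s$-sparse coefficients can be detected from about $s$ subjects, up to logarithms. Efficient methods appear to need about $s^2$, as suggested by statistical query bounds [3], reductions [4], and low-degree bounds [5]. These results concern one mixture without side information, and they give the order of the threshold. Exact constants are known for weak recovery of a dense signal [6] and for spiked matrices with a given block structure [7,8]. They are also known for two spiked matrices with correlated signals [9]. Shared supports [10] and external partitions of the features [11] have been studied in linear regression, where there is no quadratic barrier. Sequential learning of the features of a single function is known as the staircase phenomenon [12].

In this article, we answer the question for independent Gaussian features, with two equally likely sub-subgroups in each rough subgroup. First, we define an explicit cascade and give a polynomial-time procedure that follows it, without knowing the quality of the list or the overlaps between gene sets. Second, we prove a low-degree lower bound at the point where the cascade stops. It applies to statistics that pool all rough subgroups and, under a condition on the overlaps, it matches the procedure in the leading constant. Such a bound is evidence of computational hardness, and is not a proof against all efficient algorithms. Third, we show by examples that the gain from the hierarchy can be a power of $s$, and that a small change in one sample size can decide the outcome in every rough subgroup.

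## 2 | METHODS

### 2.1 | Data and model setting

There are $K$ known rough subgroups $\mathcal G_1,\dots,\mathcal G_K$, of sizes $n_1,\dots,n_K$. For $i\in\mathcal G_k$,

$$Y_i=X_i^{\mathrm T}\xi_k+Z_i^{\mathrm T}(\mu_k+R_i\Delta_k)+\sigma_k\epsilon_i. \tag{1}$$

Here $X_i\sim N(0,I_q)$ are imaging features, $Z_i\sim N(0,I_p)$ are gene features, and $\epsilon_i\sim N(0,1)$. The unobserved label $R_i$ is uniform on $\{-1,1\}$. All these variables are independent. This is the model of [1] with random labels and refined coefficients $\mu_k\pm\Delta_k$. The simulations in [1] also split each rough subgroup into two equal parts.

The target is $\mathcal A_k=\{j:\Delta_{kj}\ne0\}$, the set of genes that distinguish the two sub-subgroups. Write $\omega_k^2=\|\Delta_k\|^2+\sigma_k^2$, where $\|\cdot\|$ is the Euclidean norm.

The prior information is a nonrandom partition $\mathcal P_\emptyset$ of the genes. A list $S^{\mathrm p}$ gives two cells, the list and its complement. Several co-occurrence thresholds give more. For $V\subseteq\{1,\dots,K\}$, let $\mathcal P_V$ consist of the nonempty cells obtained by splitting $\mathcal P_\emptyset$ according to membership in each $\mathcal A_l$, $l\in V$. Define

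$$\Lambda_k(V)=\frac{2n_k}{\omega_k^4}\sum_{C\in\mathcal P_V}\frac{\|\Delta_{k,C}\|^4}{|C|}, \tag{2}$$

where $\Delta_{k,C}$ is the restriction of $\Delta_k$ to $C$. By the Cauchy–Schwarz inequality, splitting a cell cannot decrease the sum. Hence $\Lambda_k(V)$ is nondecreasing in $V$.

For a level $\lambda>0$, the *cascade* is

$$V_0=\emptyset,\qquad V_{m+1}=V_m\cup\{k\notin V_m:\Lambda_k(V_m)>\lambda\}. \tag{3}$$

It stops after at most $K$ steps, at a set denoted by $\mathcal V(\lambda)$. This set is nonincreasing in $\lambda$. Multiplying all sample sizes by $x$ has the same effect as dividing $\lambda$ by $x$.

### 2.2 | Information-propagating estimation

Fix $\delta\in(0,1/2)$ and write $L=\log p$. Split each rough subgroup into a pilot sample and a validation sample, each of size $\lfloor\delta n_k/10\rfloor$, and a main sample containing the rest. Steps 1–3 take one rough subgroup and a partition $\mathcal P$ as input. We drop the subscript $k$ and denote the main sample size by $N$.

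**Step 1: Centering.** Let $W_i=(X_i^{\mathrm T},Z_i^{\mathrm T})^{\mathrm T}$. Compute the pilot average of $Y_iW_i$, and set to zero its entries of absolute value at most $L^{2/3}/\sqrt n$. Call the result $\widehat\beta$. Let $\widehat\omega^2$ be the pilot average of $Y_i^2$ minus $\|\widehat\beta\|^2$. For the other subjects, put

$$\widetilde Y_i=Y_i-W_i^{\mathrm T}\widehat\beta,\qquad U_i=(\widetilde Y_i^2-\widehat\omega^2)/2.$$

**Step 2: Candidate directions.** Give gene $j\in C\in\mathcal P$ the weight $w_j=g_C/|C|$. Each $g_C$ is either zero or an integer power of $1+\delta/10$ in $[p^{-2},p]$, and all combinations are tried.

Let $\ell=\lceil8L/\delta\rceil+1$. A *path* from gene $a$ to gene $b\neq a$ is a sequence $P=(j_0,i_1,j_1,\dots,i_\ell,j_\ell)$ of distinct genes $j_m$ and distinct main-sample subjects $i_m$, with $j_0=a$ and $j_\ell=b$. With $(N)_\ell=N!/(N-\ell)!$, define

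$$H_P=\prod_{m=1}^{\ell-1}w_{j_m}\prod_{m=1}^{\ell}U_{i_m}Z_{i_mj_{m-1}}Z_{i_mj_m},\qquad F_{ab}=\frac1{(N)_\ell}\sum_PH_P. \tag{4}$$

Let $\widehat F_{ab}$ be the approximation in Section 2.3, with $\widehat F_{aa}=0$. Each choice of weights and each gene $a$ give a vector $(w_b\widehat F_{ab})_{b\le p}$. The nonzero vectors, scaled to unit length, are the candidates.

**Step 3: Validation.** For each candidate $u$, let $T(u)\in\mathbb R^p$ be the validation average of

$$-\cos(\widetilde Y_i)\,(Z_iZ_i^{\mathrm T}u-u).$$

Accept $u$ if $\|T(u)\|_\infty>L/\sqrt n$. If some candidate is accepted, take any accepted $u$, call the rough subgroup *resolved*, and report

$$\widehat{\mathcal A}=\{j:|T_j(u)|>L^{3/4}/\sqrt n\}.$$

Let $\widehat d$ be $T(u)$ restricted to $\widehat{\mathcal A}$ and scaled to unit length. A new subject is assigned the label $\operatorname{sign}(\widetilde Y\,\widehat d^{\mathrm T}Z)$.

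**Step 4: Propagation.** Start from $\mathcal P_\emptyset$. In each of $K$ rounds, apply Steps 2 and 3 to every unresolved rough subgroup, and then split the partition by the newly reported sets. Denote the final set of resolved rough subgroups by $\widehat{\mathcal V}$.

*Remark 1.* The mean effect $\mu_k$ may itself reveal genes in $\mathcal A_k$, as it does in the simulations of [1]. Its support, when known, can be added to $\mathcal P_\emptyset$. The difficult genes are those whose effects cancel on average [5].

### 2.3 | Computation

We evaluate (4) by color coding [13]. Its use with self-avoiding paths to reach sharp thresholds is due to Hopkins and Steurer [14]; see also [9,15].

Color the genes with $\ell+1$ colors and the main-sample subjects with $\ell$ other colors, independently and uniformly. A given path has all its colors distinct with probability

$$\pi_0=\frac{(\ell+1)!}{(\ell+1)^{\ell+1}}\cdot\frac{\ell!}{\ell^\ell}\ge e^{-2\ell-1}.$$

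Restrict the sum in (4) to such paths and divide by $\pi_0$. Let $\widehat F_{ab}$ be the average of this quantity over $\lceil p/\pi_0\rceil$ independent colorings, drawn once for each rough subgroup.

For a given $a$, the restricted sums follow from a recursion over the last vertex and the set of colors used, in $O(4^\ell Np)$ operations. With a bounded number of cells, there are $L^{O(1)}$ choices of weights. Under the conditions below, the whole procedure thus takes $p^{O(1/\delta)}$ arithmetic operations.

## 3 | STATISTICAL PROPERTIES

We let $p\to\infty$, with $K$, $q$, $\delta$, and a constant $M\ge2$ fixed. The notation $a\ll b$ means $a/b\to0$.

**Condition 1.** The partition $\mathcal P_\emptyset$ has at most $M$ cells. For each $k$:

(i) $\|\xi_k\|\le M$, $\|\mu_k\|\le M$, and $M^{-1}\le\sigma_k\le M$;

(ii) $\mu_k$ has at most $Ms$ nonzero entries;

(iii) $s/M\le|\mathcal A_k|\le Ms$, and $1/(Ms)\le\Delta_{kj}^2\le M/s$ for $j\in\mathcal A_k$.

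**Condition 2.** For each $k$, $s\log^3p\ll n_k\ll s^2/\log p$.

**Condition 3.** There is a sequence $\iota_p\to0$ such that, for all $V$, $k\notin V$, and $C\in\mathcal P_V$, the number $n_k|\mathcal A_k\cap C|/s^2$ lies outside $(\iota_p,\log^3p)$.

Condition 1 asks for a signal-to-noise ratio of constant order and for effects of comparable size. Condition 2 covers, up to logarithms, the range between the statistical and computational thresholds for a single mixture. Condition 3 is needed only for the exact constant. It holds, for example, if $s^2/n_k$ and the nonzero overlaps $|\mathcal A_k\cap C|$ grow as powers of $p$, and no overlap has the same exponent as $s^2/n_k$. The procedure does not use $s$, $M$, or the overlaps.

**Theorem 1.** *Under model (1) and Conditions 1 and 2, the following hold with probability tending to one.*

1. *(Variable selection consistency) $\widehat{\mathcal A}_k=\mathcal A_k$ for every $k\in\widehat{\mathcal V}$.*
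2. *(Subgrouping) For every $k\in\widehat{\mathcal V}$, $\widehat d_k$ is within $o(1)$ of $\pm\Delta_k/\|\Delta_k\|$. Up to exchanging the two labels, a new subject is misclassified with probability $\pi^{-1}\arctan(\sigma_k/\|\Delta_k\|)+o(1)$, where the leading term is the Bayes error.*
3. *(Sharp cascade) If Condition 3 also holds, then $\widehat{\mathcal V}\supseteq\mathcal V(1+\delta)$.*
4. *(General overlaps) With or without Condition 3, $\widehat{\mathcal V}\supseteq\mathcal V(2^{K+2}M^7\log^3p)$.*

For the converse, let $V$ be a proper subset of $\{1,\dots,K\}$ such that

$$\Lambda_k(V)\le1-\delta\quad\text{for all }k\notin V. \tag{5}$$

The main case is $V=\mathcal V(1-\delta)$. We define two distributions for the whole data. In both, the rough subgroups in $V$ and all $\xi_k,\mu_k$ are left unchanged.

- Under $\mathbb P$, draw one uniform permutation $\psi$ of the genes among those preserving every cell of $\mathcal P_V$, and independent uniform signs $\varsigma_{kj}$. For $k\notin V$, replace $\Delta_{kj}$ by $\varsigma_{kj}\Delta_{k,\psi(j)}$.
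- Under $\mathbb Q$, every rough subgroup $k\notin V$ is homogeneous: $(\Delta_k,\sigma_k)$ is replaced by $(0,\omega_k)$.

Every parameter drawn under $\mathbb P$ has the same effect sizes as the original one, and the same intersection sizes among the prior cells and gene sets. When $V=\mathcal V(1-\delta)$, it also has the same cascade at level $1-\delta$.

**Theorem 2.** *Assume Conditions 1 and 2 and (5). Let $D\le\delta(8M^6)^{-1}\min_{k\notin V}s^2/n_k$ be a positive integer. For large $p$, every polynomial $f$ of degree at most $D$ in the data of all rough subgroups satisfies*

$$|\mathrm E_{\mathbb P}f-\mathrm E_{\mathbb Q}f|\le(2/\delta)^{K/2}\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

Thus no such polynomial separates the two distributions by a diverging number of standard deviations. This is the usual low-degree criterion for hardness [16], and Condition 2 allows $D\gg\log p$. The coefficients of $f$ may depend on the list and on the true parameters of the rough subgroups in $V$. A standard hold-out argument connects this testing problem to variable selection.

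**Corollary 1.** *In the setting of Theorem 2, suppose that a polynomial-time method returns the gene set of some $k\notin V$ with $\mathbb P$-probability tending to one. After adding $\lfloor\delta n_k/2\rfloor$ subjects to $\mathcal G_k$, a polynomial-time test distinguishes $\mathbb P$ from $\mathbb Q$ with both errors tending to zero. The enlarged problem still satisfies (5), with $\delta/2$ in place of $\delta$.*

Under Conditions 1–3, the two theorems locate the boundary at level one in (3). For $K=1$ and no list, the boundary is $n=p/(2r^4)$ with $r=\|\Delta\|/\omega$, which agrees with the weak-recovery formula of [6]. The sum over cells in (2) is the analogue of the block thresholds in [7,8]. Here the cells may have very different orders of size, the signal in each is unknown, and the conclusion just above the threshold is exact selection. Exact selection is what turns one discovery into a new partition. Theorem 2 shows that, in the low-degree sense, repeating this step is as powerful as any joint analysis.

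## 4 | EXAMPLES

The following examples are calculations from (2). Let $p=s^3$, $\delta<1/4$, and $|S^{\mathrm p}|=|\mathcal A_k|=s$. Let all nonzero effects have the same absolute value, with $r=\|\Delta_k\|/\omega_k$ fixed. Ignoring rounding,

$$\Lambda_k(V)=\frac{2r^4n_k}{s^2}\sum_{C\in\mathcal P_V}\frac{|\mathcal A_k\cap C|^2}{|C|}.$$

The cell outside all known sets contributes $O(n_k/p)=o(1)$. Condition 3 holds in each case.

**Example 1 (a chain).** Suppose that consecutive members of $S^{\mathrm p},\mathcal A_1,\dots,\mathcal A_K$ share $s^{3/4}$ genes and that all other pairs are disjoint. Put $n^*=s^{3/2}/(2r^4)$ and $n_2=\dots=n_K=2n^*$.

If $n_1=(1+2\delta)n^*$, every rough subgroup is resolved. If $n_1=(1-2\delta)n^*$, Theorem 2 applies with $V=\emptyset$. No rough subgroup $k\ge2$ has a distinguishing gene on the list. When it is analyzed alone, Theorem 2 applies throughout the range of Condition 2. The hierarchy thus lowers its requirement from nearly $s^2$ to order $s^{3/2}$.

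**Example 2 (two sources).** Suppose that $|S^{\mathrm p}\cap\mathcal A_1|=s^{0.8}$. Let $\mathcal A_2$ have $s^{0.7}$ genes in this intersection and no others in $S^{\mathrm p}\cup\mathcal A_1$. If $S^{\mathrm p}$, $\mathcal A_1$, or their union is used as a single list, the index of the second rough subgroup reaches one only at order $s^{1.6}$. The cascade uses the intersection as a cell, and resolves both rough subgroups at $n_1=n_2=(1+2\delta)s^{1.4}/(2r^4)$. Simply appending discovered genes to the list can therefore lose a power of $s$.

**Example 3 (pooling below the threshold).** Suppose that $\mathcal A_1=\dots=\mathcal A_K$, with $s^{3/4}$ of these genes listed. If every $n_k=(1-2\delta)n^*$, Theorem 2 applies with $V=\emptyset$, although the total sample size is $(1-2\delta)Kn^*$. Raising a single $n_k$ to $(1+2\delta)n^*$ resolves all rough subgroups. The lower bound uses unrelated signs across rough subgroups. Signals with correlated signs can cooperate below their individual thresholds, as shown for spiked matrices in [9].

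## 5 | DISCUSSION

In the model studied here, the value of a prior list depends on the whole hierarchy. A list can be decisive for a rough subgroup about which it says nothing, because each resolved rough subgroup supplies new information to the rest. The cascade (3) describes how far this process goes.

Several restrictions remain. The procedure has a large polynomial exponent and is meant to show that the threshold is attainable; we have not evaluated it numerically. The lower bound concerns low-degree polynomials. The exact threshold inside the window excluded by Condition 3 is not determined. Correlated features, more than two sub-subgroups per rough subgroup, and a growing number of rough subgroups would need further arguments.

## SUPPORTING INFORMATION: PROOFS

Sections S1–S3 concern one rough subgroup and one nonrandom partition $\mathcal P$ with at most $2^KM$ cells, under Conditions 1 and 2. Implied constants depend only on $M,K,q,\delta$.

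We use Bernstein's inequality [17, Theorem 2.8.1] in the following form. An average of $m\gg L$ independent variables with bounded sub-exponential norms is within $O(\sqrt{L/m})$ of its mean with probability at least $1-p^{-5}$.

### S1 | Centering

**Lemma 1.** *With probability tending to one, the pilot sample is such that, conditionally on it, the other subjects satisfy*

$$\widetilde Y_i=Z_i^{\mathrm T}(e+R_i\Delta)+\widetilde\sigma\epsilon_i',$$

*where $\epsilon_i'$ is standard normal and independent of $(Z_i,R_i)$, and*

$$\|e\|_\infty\le\frac{2L^{2/3}}{\sqrt n},\qquad\|e\|^2=O\Big(\frac{sL^{4/3}}n\Big),\qquad\widetilde\sigma^2=\sigma^2+o(1),\qquad\widehat\omega^2=\omega^2+o(1).$$

*Proof.* Let $\beta=(\xi^{\mathrm T},\mu^{\mathrm T})^{\mathrm T}=\mathrm E(Y_iW_i)$. By Bernstein's inequality, with probability tending to one, every entry of the pilot average is within $O(\sqrt{L/n})$ of the corresponding entry of $\beta$. Then $\widehat\beta_j=0$ whenever $\beta_j=0$, and $|\widehat\beta_j-\beta_j|\le2L^{2/3}/\sqrt n$ for all $j$. Hence $\|\widehat\beta-\beta\|^2=O(sL^{4/3}/n)=o(1)$.

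Take $e$ to be the gene part of $\beta-\widehat\beta$, and absorb the imaging part into the noise. The last assertion follows from $\mathrm EY_i^2=\|\beta\|^2+\omega^2$ and Chebyshev's inequality. ∎

In the rest of S1–S3, we condition on such a pilot sample. Put $z_j=(\Delta_j^2+e_j^2)^{1/2}$ and $\theta=e+R\Delta$, so that $|\theta_j|\le\sqrt2z_j$. For $\phi$ a polynomial or $-\cos$, Gaussian integration by parts gives

$$\mathrm E[\phi(\widetilde Y)(ZZ^{\mathrm T}-I)\mid R]=\theta\theta^{\mathrm T}\,\mathrm E[\phi''(\widetilde Y)\mid R]. \tag{6}$$

In particular, for $a\ne b$,

$$\mathrm E(UZ_aZ_b)=\Delta_a\Delta_b+e_ae_b,\qquad|\Delta_a\Delta_b|+|e_ae_b|\le z_az_b. \tag{7}$$

Write $1_{ac}$ for the indicator of $a=c$. For $a\ne b$ and $c\ne d$, further integration by parts gives, conditionally on $R$,

$$\begin{aligned}\mathrm E[\phi(\widetilde Y)Z_aZ_bZ_cZ_d]={}&(1_{ac}1_{bd}+1_{ad}1_{bc})\,\mathrm E\phi+\theta_a\theta_b\theta_c\theta_d\,\mathrm E\phi^{(4)}\\&+(1_{ac}\theta_b\theta_d+1_{ad}\theta_b\theta_c+1_{bc}\theta_a\theta_d+1_{bd}\theta_a\theta_c)\,\mathrm E\phi''.\end{aligned}$$

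Take $\phi(y)=(y^2-\widehat\omega^2)^2/4$ and let $B_0=\mathrm EU^2=\omega^4/2+o(1)$. For a constant $B\ge B_0$, we obtain

$$\begin{aligned}|\mathrm E(U^2Z_aZ_bZ_cZ_d)|+z_az_bz_cz_d\le{}&B_0(1_{ac}1_{bd}+1_{ad}1_{bc})+Bz_az_bz_cz_d\\&+B(1_{ac}z_bz_d+1_{ad}z_bz_c+1_{bc}z_az_d+1_{bd}z_az_c).\end{aligned} \tag{8}$$

### S2 | The path statistic

Call a cell $C$ *large* if $|\mathcal A\cap C|\ge s^2L^3/n$. Let

$$\Lambda^\circ=\frac{2n}{\omega^4}\sum_{C\text{ large}}\frac{\|\Delta_C\|^4}{|C|}.$$

**Lemma 2.** *If $\Lambda^\circ\ge1+0.9\delta$, then with probability tending to one some candidate $u$ satisfies $(u^{\mathrm T}\Delta)^2\ge sL^{5/2}/n$.*

*Proof.* **(a) Weights.** On large cells, take the grid value with $\|\Delta_C\|^2\le g_C<(1+\delta/10)\|\Delta_C\|^2$. On the other cells, take $g_C=0$. Define

$$\nu_0=\sum_jw_j\Delta_j^2,\quad\nu_1=\sum_jw_jz_j^2,\quad\nu_2=\sum_jw_j^2,\quad\nu_3=\sum_jw_j^2z_j^2,\quad\eta=\frac1{sL^3}.$$

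Condition 2 gives $n\eta\to\infty$. For $j$ in a large cell $C$, we have $w_j/\nu_0\le\|\Delta_C\|^{-2}\le Mn\eta$. Together with Lemma 1 and $n\le s^2$, this yields

$$\frac{\nu_3}{\nu_1^2}=O(n\eta),\qquad\frac{\max_jw_j\Delta_j^2}{\nu_0}=O(L^{-3}),\qquad1\le\frac{\nu_1}{\nu_0}\le1+O(L^{-5/3}). \tag{9}$$

Since $\ell=O(L)$, it follows that $(\nu_1/\nu_0)^{\ell}\to1$. The choice of $g_C$ also gives, for large $p$,

$$\rho:=\frac{B_0\nu_2}{(N-\ell)\nu_1^2}\le\frac{(1+o(1))(1+\delta/10)^2}{(1-\delta/5)\Lambda^\circ}\le1-\frac\delta4. \tag{10}$$

Hence $\rho^{\ell-1}\le p^{-2}$.

**(b) Mean.** By (7),

$$\mathrm EF_{ab}=\sum\ \prod_{m=1}^{\ell-1}w_{j_m}\prod_{m=1}^\ell(\Delta_{j_{m-1}}\Delta_{j_m}+e_{j_{m-1}}e_{j_m}),$$

where the sum is over distinct inner genes different from $a$ and $b$. Thus $|\mathrm EF_{ab}|\le z_az_b\nu_1^{\ell-1}$.

Expand the second product. Without the distinctness requirement, the term containing no $e$ would sum to $\Delta_a\Delta_b\nu_0^{\ell-1}$. By (9) and a union bound over pairs of positions, distinctness removes a fraction $O(\ell^2L^{-3})=o(1)$ of this sum. By the inequality in (7), the other terms have total absolute value at most $z_az_b\nu_1^{\ell-1}-|\Delta_a\Delta_b|\nu_0^{\ell-1}$. Lemma 1 gives $z_j/|\Delta_j|\to1$ uniformly on $\mathcal A$. Therefore, uniformly over distinct $a,b\in\mathcal A$,

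$$\mathrm EF_{ab}=(1+o(1))\,\Delta_a\Delta_b\nu_0^{\ell-1}. \tag{11}$$

**(c) Variance.** Paths with no common subject are independent. Hence $\operatorname{Var}F_{ab}\le\Gamma_{ab}$, where

$$\Gamma_{ab}=\frac1{(N)_\ell^2}\sum_{P,P'\text{ share a subject}}\big(|\mathrm EH_PH_{P'}|+|\mathrm EH_P|\,|\mathrm EH_{P'}|\big).$$

Both terms factor over subjects. Bound the unshared subjects by (7). Bound the shared subjects by (8), using $\prod x_m+\prod y_m\le\prod(x_m+y_m)$ for nonnegative numbers, and expand the resulting product.

View each path as a graph whose edges join a subject to its two genes. Each indicator in (8) identifies an edge of $P$ with an edge of $P'$, together with their genes. Each edge that is not identified carries the factor $z_j$ of its gene. A *pattern* records which subject positions are matched and which edges are identified. We need only consider patterns realized by some pair of paths.

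Neither path repeats a vertex, so the identifications are one-to-one. The matched subjects and identified edges therefore form vertex-disjoint subpaths of $P$, each identified with a subpath of $P'$ in one of two orientations. Call the maximal such subpaths *segments*. A segment has $t\ge1$ subjects, with $t-1$ genes between them. Each of its two ends is a subject, an inner gene of both paths, or one of the terminals $a,b$. A terminal can be identified only with itself. A pattern is determined by its segments.

Fix a pattern with $m$ matched subjects. The subjects can be labeled in $(N)_{2\ell-m}\le(N)_\ell^2(N-\ell)^{-m}$ ways. All factors are nonnegative, so we may sum over gene labels without requiring distinctness. After dividing by $(N)_\ell^2$, the contributions are at most the following.

| Vertex | Factor |
|---|---|
| Matched subject, both edges identified | $B_0/(N-\ell)$ |
| Other matched subject | $B/(N-\ell)$ |
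| Inner gene of either path, outside all segments | $\nu_1$ |
| Gene between two subjects of a segment | $\nu_2$ |
| Inner gene at the end of a segment | $\nu_3$ |
| Terminal $j\in\{a,b\}$ outside all segments | $z_j^2$ |
| Terminal in a segment | $1$ |

Take out the factor $\nu_1^{2\ell-2}$. A segment with $t$ subjects then contributes at most

$$\rho^{t-1}\frac{B_0}{N-\ell}\,x\,x',$$

where each end factor $x,x'$ equals $B/B_0$ for a subject, $\nu_3/\nu_1^2$ for an inner gene, and $1$ for a terminal. By (9), $B/B_0+\nu_3/\nu_1^2=O(n\eta)$. By (10), $\sum_t\rho^{t-1}\le4/\delta$. We now sum over the possible segments of each kind.

- A segment with no terminal has at most $2\ell^2$ placements, given $t$ and its end types. The total is $\zeta_0=O(\ell^2n\eta^2)=O(L^{-4})$.
- A segment containing $a$ but not $b$ has one placement, given $t$ and the type of its other end. The total is $\zeta_1=O(\eta)$. The same bound holds with $a$ and $b$ exchanged.
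- The segment containing both terminals is the whole path. It contributes $\zeta_2=O(p^{-2}/n)=O(\eta^2)$.

A pattern has at most one segment at each terminal, and the empty pattern is excluded. Consequently, uniformly in $a\ne b$,

$$\begin{aligned}\Gamma_{ab}&\le\nu_1^{2\ell-2}\big\{(z_a^2+\zeta_1)(z_b^2+\zeta_1)\exp(\zeta_0)-z_a^2z_b^2+\zeta_2\big\}\\&=\nu_0^{2\ell-2}\big\{o(1)z_a^2z_b^2+O(\eta)(z_a^2+z_b^2)+O(\eta^2)\big\}.\end{aligned} \tag{12}$$

**(d) Color coding.** Given the data, $\widehat F_{ab}$ is unbiased for $F_{ab}$. Two given paths both survive a coloring with probability at most $\pi_0$. Averaging over at least $p/\pi_0$ colorings therefore gives

$$\mathrm E(\widehat F_{ab}-F_{ab})^2\le\frac1{p\,(N)_\ell^2}\sum_{P,P'}|\mathrm EH_PH_{P'}|\le\frac{\nu_1^{2\ell-2}z_a^2z_b^2+\Gamma_{ab}}p. \tag{13}$$

**(e) Conclusion.** Fix $a\in\mathcal A$ and let $\widetilde u_b=w_b\widehat F_{ab}$. Since $\eta=o(1/s)$, (11)–(13) show that $\widehat F_{ab}/(\Delta_a\Delta_b\nu_0^{\ell-1})\to1$ in mean square, uniformly over $b\in\mathcal A\setminus\{a\}$. Minkowski's inequality and (9) give

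$$\widetilde u^{\mathrm T}\Delta=(1+o_p(1))\,\Delta_a\nu_0^\ell.$$

The bound on $|\mathrm EF_{ab}|$, together with (12) and (13), gives

$$\mathrm E\|\widetilde u\|^2=O\big(\Delta_a^2\nu_0^{2\ell-2}(\nu_3+\eta\nu_2)\big)=O(\Delta_a^2\nu_0^{2\ell}\,n\eta).$$

The last step uses (9) and the bound $\nu_2/\nu_1^2=O(n)$ from (10). By Markov's inequality, with probability tending to one,

$$\frac{(\widetilde u^{\mathrm T}\Delta)^2}{\|\widetilde u\|^2}\ge\frac{L^{-1/2}}{n\eta}=\frac{sL^{5/2}}n.\qquad∎$$

### S3 | Validation

**Lemma 3.** *With probability tending to one, the following hold.*

*(i) Every accepted candidate gives $\widehat{\mathcal A}=\mathcal A$ and $\min_\pm\|\widehat d\pm\Delta/\|\Delta\|\|=O(L^{-1/3})$.*

*(ii) Every candidate with $(u^{\mathrm T}\Delta)^2\ge sL^{5/2}/n$ is accepted.*

*If instead $\Delta=0$ and the noise variance is bounded, then with probability tending to one no candidate is accepted.*

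*Proof.* Let $c_R=\mathrm E[\cos\widetilde Y\mid R]=\exp\{-(\|e+R\Delta\|^2+\widetilde\sigma^2)/2\}$, which lies in $[c_0,1]$ for a constant $c_0>0$. By (6), for a unit vector $u$,

$$\mathrm ET_j(u)=c(u)\Delta_j+O(\|e\|_\infty),\qquad c(u)=\frac12\sum_{R=\pm1}c_R\,u^{\mathrm T}(\Delta+Re).$$

There are at most $p^2$ candidates for large $p$, and they are independent of the validation sample. The summands of $T_j(u)$ have bounded sub-exponential norms. Bernstein's inequality and Lemma 1 thus give, with probability tending to one and for all candidates at once,

$$\|T(u)-c(u)\Delta\|_\infty=O(L^{2/3}/\sqrt n). \tag{14}$$

If $u$ is accepted, then $|c(u)|\,\|\Delta\|_\infty\ge L/(2\sqrt n)$. By Condition 1, $|c(u)\Delta_j|\ge L/(2M\sqrt n)$ for all $j\in\mathcal A$. Thresholding at $L^{3/4}/\sqrt n$ therefore selects exactly $\mathcal A$. On this set, $T_j(u)=c(u)\Delta_j(1+O(L^{-1/3}))$, which proves (i).

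For (ii), note that $|c(u)|\ge c_0|u^{\mathrm T}\Delta|-\|e\|$. By Lemma 1, $\|c(u)\Delta\|_\infty$ is then at least of order $L^{5/4}/\sqrt n$, and (14) implies acceptance.

The proofs of Lemma 1 and (14) use no lower bound on $\Delta$. When $\Delta=0$, (14) rules out acceptance. ∎

### S4 | Proof of Theorem 1

Apply Lemmas 1–3 to each $k$ and each nonrandom partition $\mathcal P_V$ with $k\notin V$. There are at most $K2^K$ such pairs, so all conclusions hold on one event of probability tending to one.

On this event, induction over the rounds shows that every reported set is correct. It also shows that the partition after round $m$ is $\mathcal P_{\widehat V_m}$, where $\widehat V_m$ is the set resolved so far. This proves part 1 and the first assertion of part 2.

The Bayes rule for a new subject is the sign of the product of $R\Delta^{\mathrm T}Z+\sigma\epsilon$ and $\Delta^{\mathrm T}Z/\|\Delta\|$. With $G$ standard normal and independent of $\epsilon$, its error is

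$$\Pr\{G(\|\Delta\|G+\sigma\epsilon)<0\}=\pi^{-1}\arctan(\sigma/\|\Delta\|).$$

Each of the two factors is normal with variance bounded away from zero. They differ from $\widetilde Y$ and $\pm\widehat d^{\mathrm T}Z$, respectively, by $o(1)$ in mean square. The estimated rule thus agrees with the Bayes rule with probability $1-o(1)$, up to exchanging the labels. This completes part 2.

Since $|C|\ge|\mathcal A_k\cap C|$, Condition 1 bounds the contribution of a cell to (2) by

$$2M^6\,n_k|\mathcal A_k\cap C|/s^2.$$

There are at most $2^KM$ cells. Those that are not large therefore contribute $o(1)$ in total under Condition 3, and at most $2^{K+1}M^7L^3$ in general. Let $\lambda=1+\delta$ in the first case and $\lambda=2^{K+2}M^7L^3$ in the second. In either case, for large $p$, $\Lambda_k(V)>\lambda$ implies $\Lambda^\circ\ge1+0.9\delta$. By Lemmas 2 and 3, rough subgroup $k$ is then resolved from $\mathcal P_V$.

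Suppose that $\widehat V_m\supseteq V_m$, with $V_m$ as in (3). Any $k\in V_{m+1}\setminus\widehat V_m$ satisfies $\Lambda_k(\widehat V_m)\ge\Lambda_k(V_m)>\lambda$, so it is resolved in the next round. Induction gives $\widehat{\mathcal V}\supseteq\mathcal V(\lambda)$, proving parts 3 and 4. ∎

### S5 | Proof of Theorem 2

For $i\in\mathcal G_k$ and $k\notin V$, put $y_i=(Y_i-X_i^{\mathrm T}\xi_k-Z_i^{\mathrm T}\mu_k)/\omega_k$. This linear change of variables preserves degrees. Under $\mathbb Q$, the vectors $(y_i,Z_i)$ are independent and standard normal. The imaging features and the data of the rough subgroups in $V$ have the same law under both distributions, and are independent of these vectors.

Condition on those other variables and expand $f$ in the orthonormal Hermite polynomials $h$ of the vectors $(y_i,Z_i)$. The Cauchy–Schwarz and Jensen inequalities give

$$(\mathrm E_{\mathbb P}f)^2\le\Xi\,\mathrm E_{\mathbb Q}f^2,\qquad\Xi=\sum_{\deg h\le D}(\mathrm E_{\mathbb P}h)^2.$$

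Applying this to $f-\mathrm E_{\mathbb Q}f$, it suffices to prove $\Xi\le(2/\delta)^K$.

Let $v_k$ be the randomized $\Delta_k$ divided by $\omega_k$. Given $v_k$, one subject satisfies

$$\mathrm E\exp\{ty+x^{\mathrm T}Z-t^2/2-\|x\|^2/2\}=\cosh(t\,x^{\mathrm T}v_k).$$

Comparing coefficients shows that $\mathrm E[h_m(y)h_\gamma(Z)\mid v_k]=\sqrt{m!/\gamma!}\,v_k^\gamma$ if $m=|\gamma|$ is even, and that it is zero otherwise.

Let $(v_k')_k$ be an independent copy of $(v_k)_k$. By the multinomial theorem, the products of these coefficients for $v_k$ and $v_k'$ sum over $|\gamma|=m$ to $(v_k^{\mathrm T}v_k')^m$. Distributing the degrees among the subjects, we obtain

$$\Xi=\sum_{4\sum_kd_k\le D}\mathrm E\prod_{k\notin V}\binom{n_k+d_k-1}{d_k}(v_k^{\mathrm T}v_k')^{2d_k}.$$

Given the two permutations, the inner products are independent Rademacher sums with variances $\Theta_k=\sum_jv_{kj}^2(v_{kj}')^2$. Their $2d$-th moments are at most the Gaussian moments $(2d-1)!!\,\Theta_k^d$. Using $(2d-1)!!\le2^dd!$ and Hölder's inequality,

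$$\Xi\le\sum_{4\sum_kd_k\le D}\ \prod_{k\notin V}\big\{2(n_k+D)\|\Theta_k\|_D\big\}^{d_k}, \tag{15}$$

where $\|\Theta\|_d=(\mathrm E\Theta^d)^{1/d}$.

Fix $k$ and put $a_j=\Delta_{kj}^2/\omega_k^2$, using the original $\Delta_k$. Then $\Theta_k$ has the law of $\Theta=\sum_j\chi_j$, where $\chi_j=a_ja_{\psi(j)}$. We have

$$0\le\chi_j\le b:=M^6/s^2,\qquad2n_k\mathrm E\Theta=\Lambda_k(V).$$

A uniformly permuted vector is negatively associated, and so is a union of independent such vectors [18]. This means that increasing functions of disjoint sets of coordinates have nonpositive covariance. Hence

$$\mathrm E\Theta^{d+1}\le\sum_j\mathrm E\{\chi_j(\Theta-\chi_j+b)^d\}\le\sum_j\mathrm E\chi_j\,\mathrm E(\Theta-\chi_j+b)^d\le(\mathrm E\Theta)(\|\Theta\|_d+b)^d.$$

By induction, $\|\Theta\|_d\le\mathrm E\Theta+db$. The bound on $D$ gives $2n_kDb\le\delta/4$, and Condition 2 gives $D/n_k\to0$. By (5), for large $p$,

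$$2(n_k+D)\|\Theta_k\|_D\le(1+D/n_k)(1-\delta+\delta/4)\le1-\delta/2.$$

Summing the geometric series in (15) yields $\Xi\le(2/\delta)^K$. ∎

### S6 | Proof of Corollary 1

Apply the assumed method to the original data, and partition the genes into its output and the complement. This partition is independent of the additional subjects, given the parameters. Run Steps 1–3 on those subjects, and decide for $\mathbb P$ if a candidate is accepted.

Under $\mathbb P$, with probability tending to one, the true gene set is a cell. By Condition 2, this cell is large and $\Lambda^\circ$ is of order $n_k/s\to\infty$. Lemmas 2 and 3 then give acceptance with probability tending to one. Under $\mathbb Q$, the last assertion of Lemma 3 shows that acceptance has probability tending to zero. Finally, the enlarged index is at most $(1-\delta)(1+\delta/2)\le1-\delta/2$. ∎
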